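# Clustering on Dynamic Graphs with Bounded Recurrent Memory: A Sharp Threshold for Two Weakly Separated Clusters

Claude

*Autonomous unpublished manuscript*

## Abstract

A recurrent clustering algorithm reads a dynamic graph one snapshot at a time and remembers the past through a hidden state. Yao and Joe-Wong take this state to be a decayed adjacency matrix, while many other architectures keep only a short vector per node. We ask how far the state can be compressed. We work in the dynamic stochastic block model with two symmetric clusters and change probability $\varepsilon$, in a regime where each edge carries a vanishing amount of signal. Let $N$ be the expected number of edges formed in $1/\varepsilon$ steps, let $\eta=1-2\varepsilon$, and let $\kappa$ be the signal-to-noise ratio of one snapshot divided by $1-\eta^2$.

For fixed $\kappa<1$, we prove that no one-pass algorithm with $o(N)$ bits of state beats random guessing, whatever its running time and however many snapshots it sees. For fixed $\kappa>1$, a state of $O(\log(1/\varepsilon))$ bits per node suffices. The barrier is caused by memory: with $O(N\log n)$ bits on $n$ nodes, recovery is possible for $\kappa>1/(1+\eta^2)$. When $\varepsilon\to0$ and $N=\Omega(n\log^4n)$, a spectral method with a single decay rate already succeeds for $\kappa>27/32$.

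***Keywords:*** Dynamic Graphs, Stochastic Block Model, RNN, Memory Lower Bounds

## 1 Introduction

When nodes move between communities, a clustering algorithm has to decide what to remember about old edges. Yao and Joe-Wong (2021) keep a weight for every edge and let it decay over time. Their RNNGCN and TRNNGCN architectures form this weighted graph in a recurrent layer and then apply a graph convolutional network (GCN) to it. In their experiments, this design generally outperforms architectures that convolve each snapshot first and carry forward only node embeddings or network weights.

The design has a cost. Its hidden state is an $n\times n$ matrix with an entry for every recent edge, although the object being tracked is only a list of $n$ labels. One might hope that a better recurrent cell could do as well with a much smaller state. A comparison of particular architectures cannot settle this, since a cell could use its state for sketches, sampled edges or any other code.

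We show that near the limit of detectability no such cell exists. Our approach is to follow the mutual information between the hidden state and the current labels. Membership changes shrink it by a known factor. We prove that new edges can enlarge it by no more than the gain of a linear message-passing step, up to a negligible error, unless the state has on the order of one bit per recent edge. Comparing the two factors gives an exact threshold.

Our results concern two symmetric clusters in the weak-signal regime of Definition 3, with $N$, $\eta$ and $\kappa$ as in the abstract. Our contributions are:

- A **lower bound for all recurrent algorithms**. If $\kappa<1$, every one-pass algorithm with $o(N)$ bits of state is asymptotically no better than guessing. The bound is quantitative, uniform over time and free of computational assumptions.
- A **matching algorithm** for $\kappa>1$ that stores one low-precision number per node. Adding a buffer of recent edges, for $O(N\log n)$ bits in total, extends it to $\kappa>1/(1+\eta^2)$. Thus the constant $1$ is exact and the memory scale $N$ is tight up to a logarithm.
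- A **separation in favor of decay rates**. If $\varepsilon\to0$, $N=\Omega(n\log^4 n)$ and $27/32<\kappa<1$, the leading eigenvector of a centered decayed adjacency matrix succeeds, while every recurrent algorithm with $o(N)$ bits fails.

Yao and Joe-Wong analyze edge and change probabilities of order $\log n/n$. At that scale $N=\Theta(n^2)$, so for weakly separated clusters their quadratic state cannot be replaced by a subquadratic one without loss.

## 2 Related Work

**Dynamic block models.** Spectral clustering with time smoothing was studied by Chi et al. (2009), Pensky and Zhang (2019) and Keriven and Vaiter (2020). Yao and Joe-Wong (2021) allow a different decay rate for each cluster. The guarantees in this line concern small error under strong signal. Ghasemian et al. (2016) use the cavity method to predict the threshold for beating random guessing, which is $\kappa=1/(1+\eta^2)$ in our notation. Dall'Amico, Couillet and Tremblay (2020) and Yang, Lin and Sen (2024) treat finitely many snapshots. None of these works gives a lower bound in terms of memory.

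**Order of the recurrent and graph layers.** GC-LSTM (Chen et al. 2018) keeps recurrent node embeddings, and EvolveGCN (Pareja et al. 2020) keeps recurrent weights. The closest separation we know is due to Gao and Ribeiro (2022). They show that processing time first is strictly more expressive when the graph layers are limited by the Weisfeiler–Leman test, and that the advantage disappears with maximally expressive layers. Our separation is statistical. It holds for arbitrary graph layers as long as the state has few bits.

**Memory-limited inference.** Yun, Lelarge and Proutière (2014) give low-memory algorithms for static block models. Space lower bounds are known for Max-Cut (Kapralov and Krachun 2019), worst-case streaming PCA (Price and Xun 2024) and planted structures (Garg et al. 2026). These problems have no drifting hidden signal. To our knowledge, no exact threshold was known for tracking communities with bounded memory.

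**Techniques.** Simchowitz, El Alaoui and Recht (2018) bound the growth of information about a planted vector under matrix–vector queries. Our recursion has a similar form but allows arbitrary functions of the data. Posterior replicas and integration by parts are standard tools (Lelarge and Miolane 2019). Our use of many replicas is related to the conditioning arguments of Montanari (2008) and Raghavendra and Tan (2012), and to Subag (2018). Our algorithms combine power iteration (Oja 1982), self-avoiding walks (Massoulié 2014; Hopkins and Steurer 2017) and unbiased rounding (Alistarh et al. 2017). The spectral analysis uses the resolvent method for outliers (Benaych-Georges and Nadakuditi 2011).

## 3 Model

### 3.1 Dynamic Stochastic Block Model

We use the model of Yao and Joe-Wong with two clusters and equal change probabilities. The labels at time $t$ form a vector $x_t\in\{\pm1\}^n$. The vector $x_0$ is uniform, and at each step every label flips independently with probability $\varepsilon\in(0,1/2)$.

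The snapshot $A_t$ records the edges formed at time $t\ge1$. Given the labels, all edges are independent, with probability $\alpha$ inside a cluster and $\tau\alpha$ across clusters, where $0<\tau<1$. Equivalently,
$$\mathbb P(A_{t,ij}=1\mid\text{labels})=p(1+\theta x_{t,i}x_{t,j}),\qquad p=\frac{\alpha(1+\tau)}2,\quad \theta=\frac{1-\tau}{1+\tau}.$$
We assume $p\le1/2$ and define
$$\eta=1-2\varepsilon,\qquad s=\frac{np\theta^2}{1-p},\qquad \kappa=\frac{s}{1-\eta^2},\qquad N=\binom n2\frac p\varepsilon .$$
Here $\eta$ is the correlation between consecutive labels and $s$ is the signal-to-noise ratio of one snapshot. The quantity $N$ is the expected number of edges formed during the mean duration of a membership.

Let $Y_t$ be the symmetric matrix with zero diagonal and entries $Y_{t,ij}=\theta(A_{t,ij}-p)/(1-p)$. For a timed pair $e=(t,\{i,j\})$, write $Y_e=Y_{t,ij}$ and $x_e=x_{t,i}x_{t,j}$. Put $v=s/n$, and let $Q$ be the law under which all edges appear independently with probability $p$. Then
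$$|Y_e|\le\theta,\qquad \mathbb E_QY_e=0,\qquad \mathbb E_QY_e^2=v. \tag{1}$$
Given the labels, the data have density $\prod_e(1+Y_ex_e)$ with respect to $Q$. In particular,
$$\mathbb E[Y_e\mid\text{labels}]=vx_e,\qquad \big|\mathbb E[Y_e^2\mid\text{labels}]-v\big|\le\theta v. \tag{2}$$

### 3.2 Recurrent Algorithms

**Definition 1 (Recurrent Algorithm).** A recurrent algorithm with $S$ bits has a state $M_t\in\{0,1\}^S$ and an output $\hat x_t\in\{\pm1\}^n$, both of which are functions of $(M_{t-1},A_t)$. These functions and $M_0$ may depend on the time, the model parameters and a random seed independent of the labels and edges.

Computation within a step is unrestricted. The definition covers finite-precision recurrent networks of any depth whose weights are trained on independent data, or are updated online and counted in the state. It does not cover repeated passes over the same snapshots.

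**Definition 2 (Weak Recovery).** The overlap at time $T$ is $\mathrm{ov}_T=|\langle\hat x_T,x_T\rangle|/n$. An algorithm achieves weak recovery if there are constants $c,C>0$ such that $\mathbb E\,\mathrm{ov}_T\ge c$ for all large $n$ and all $T\ge C\varepsilon^{-1}\log n$.

The overlap equals one minus the relative error of Yao and Joe-Wong. Random guessing has expected overlap $O(n^{-1/2})$.

**Definition 3 (Weak-Signal Regime).** In the weak-signal regime, $n\to\infty$ with $\kappa>0$ fixed, and
$$\theta\to0,\qquad np\ge1,\qquad p=O(\varepsilon),\qquad \eta\to\eta_\infty\in(0,1].$$

In this regime $\theta^2\asymp\varepsilon/(np)$, and therefore
$$N\asymp n\theta^{-2},\qquad \theta^{-2}=O(n),\qquad \varepsilon=\Omega(1/n),\qquad n\log(1/\varepsilon)=o(N). \tag{3}$$
The regime includes bounded-degree snapshots with $\varepsilon\to0$, and growing degrees with $\varepsilon$ fixed. It also includes $\alpha\asymp\varepsilon\asymp\log n/n$ with $1-\tau\asymp n^{-1/2}$.

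## 4 Clustering with Bounded Memory

### 4.1 The Lower Bound

Our main result is non-asymptotic.

**Proposition 1 (Memory Lower Bound).** *For every $\kappa_0\in(0,1)$ there are constants $C,c>0$ with the following property. Whenever $\kappa\le\kappa_0$, every recurrent algorithm with $S$ bits satisfies*
$$\sup_{T\ge1}\ \mathbb E\,\mathrm{ov}_T^2\le C\left(\frac{S+n}{n\min\{n,\theta^{-2}\}}\right)^{c}.$$
*In particular, in the weak-signal regime with $\kappa<1$, weak recovery requires $S=\Omega(N)$.*

The proof is in Appendix A. It shows that a small state holds hardly more information about the labels than a batch of samples from their posterior. The new information in these samples is controlled by the projection of the labels onto their span. That projection is in turn controlled by the total information.

Closing this loop shows that one snapshot multiplies the information by at most about $1/(1-s)$, up to an additive error. One step of membership changes multiplies it by at most $\eta^2$. The product is below one exactly when $\kappa<1$.

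### 4.2 A Matching Algorithm

Our algorithm keeps a vector $h\in\mathbb R^n$ and updates it once per *round* of $m$ snapshots. Number the snapshots of a round $1,\dots,m$.

A *timed path* $\pi$ from $j$ to $i$ of length $k\ge0$ consists of distinct nodes $j=i_0,\dots,i_k=i$ and arbitrary times $t_1,\dots,t_k\in\{1,\dots,m\}$. With $t_0=0$ and $t_{k+1}=m$, put
$$c(\mathbf t)=\prod_{l=0}^k\eta^{|t_{l+1}-t_l|},\qquad Y_\pi=\prod_{l=1}^kY_{t_l,i_{l-1}i_l}.$$
For a constant depth $L$, define
$$W_{ij}=\sum_{\pi:\,j\to i,\ \text{length}\le L}c(\mathbf t)\,Y_\pi,\qquad \Gamma=\sum_{k=0}^Ls^k\sum_{t_1,\dots,t_k}c(\mathbf t)^2. \tag{4}$$
For $m=L=1$, this gives $W=\eta(I+Y_1)$, a single graph convolution with a residual connection.

Put $\omega=m\varepsilon$ and call $\lceil1/\omega\rceil$ consecutive rounds an *epoch*. Fix a small constant $\zeta>0$ and let $\Delta^2=\zeta\min\{\omega,1\}$.

> **Algorithm 1.** Start from the first coordinate vector $h=e_1$. In each round:
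>
> 1. Compute $u=Wh$.
> 2. If the round ends an epoch, replace $u$ by $e_1$ in case $u=0$. Then add $\sqrt{\zeta/n}\,\|u\|\,g$ to $u$, where $g$ is a fresh standard Gaussian vector.
> 3. Obtain the new $h$ by rounding each coordinate of $u$, independently and without bias, to an adjacent multiple of $\Delta\|u\|/\sqrt n$. The zero vector is left unchanged.
> 4. If the round ends an epoch, convert $h$ into signs by Lemma 6. Output these signs until the next epoch ends.

Only the direction of $h$ matters, so it is stored as an integer vector.

**Proposition 2 (Recovery with and without an Edge Buffer).** *In the weak-signal regime, Algorithm 1 with suitable parameters achieves weak recovery, in polynomial time per snapshot:*

*(a) with $m=1$ and $O(n\log(1/\varepsilon))$ bits, if $\kappa>1$;*

*(b) with $m=\Theta(1/\varepsilon)$ and $O(N\log n)$ bits, if $\kappa>1/(1+\eta_\infty^2)$.*

The proof is in Appendix B. By Propositions 1 and 2(a), the threshold is $\kappa=1$ for every memory budget with $n\log(1/\varepsilon)\ll S\ll N$. Enlarging the state within this range does not move it. Part (b) reaches the value predicted by Ghasemian et al. (2016). Limited memory therefore costs a factor of at least $1+\eta_\infty^2$ in signal-to-noise ratio, which equals $2$ when $\varepsilon\to0$.

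## 5 Decay Rates as Edge Memory

The recurrent layer of RNNGCN keeps one weight per pair of nodes:
$$\hat A_1=A_1,\qquad \hat A_t=(1-\lambda)\hat A_{t-1}+\lambda A_t .$$
This is already enough to cross the barrier of Proposition 1.

**Proposition 3 (Recovery with a Single Decay Rate).** *In the weak-signal regime, suppose that $\varepsilon\to0$, $N=\Omega(n\log^4n)$ and $\kappa>27/32$. Take $\lambda=4\varepsilon/3$, and let $\phi$ be a unit eigenvector for the largest eigenvalue of $\hat A_T-p\mathbf 1\mathbf 1^\top$. There are constants $c,C>0$ such that, uniformly over $T\ge C\varepsilon^{-1}\log n$,*
$$\mathbb P\big(|\langle\phi,x_T\rangle|\ge c\sqrt n\big)\to1 .$$
*Rounding $\phi$ by Lemma 6 achieves weak recovery, and the method can be run with $O(N\log^2n)$ bits of state.*

The proof is in Appendix C. We do not claim that $27/32$ is the best constant for exponential decay.

Intuitively, an algorithm with a small state must evaluate each edge against its beliefs at about the time the edge arrives. A decayed matrix allows the edge to be evaluated again after later edges have improved those beliefs.

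## 6 Conclusion

For two symmetric clusters in the weak-signal regime, recurrent algorithms whose state is small compared with the number of recent edges have the exact threshold $\kappa=1$. Remembering edges lowers the threshold, even when this is done through a single decay rate under the conditions of Proposition 3. This gives a statistical reason to place the recurrent layer before the graph layers, and it limits how much that layer can be compressed.

Our lower bound gives no information when $\tau$ stays away from $1$. The critical case $\kappa=1$, the threshold at memory comparable to $N$, and models with more clusters or unequal change probabilities are not settled here.

## Appendix A: Proof of Proposition 1

### A.1 Preliminaries

Information is measured in nats. Constants $C,c>0$ may change from line to line, and in Lemmas 1–4 they are absolute. We use two standard facts.

- **Variational inequality.** For probability measures $P,P'$ and a bounded function $f$, we have $D(P\|P')\ge\mathbb E_Pf-\log\mathbb E_{P'}e^f$.
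- **Strong data processing** (Ahlswede and Gács 1976; Anantharam et al. 2013). Let $x$ be uniform on $\{\pm1\}^n$. Obtain $x'$ by flipping each coordinate with probability $\varepsilon$, independently of the other flips and of $(x,M)$. Then $I(x';M)\le\eta^2I(x;M)$.

We first study one block of $m$ snapshots. Let $X=(x_1,\dots,x_m)$ be its labels and $Y=(Y_e)_{e\in\mathcal E}$ its data, where $|\mathcal E|=m\binom n2$. Let $M$ be any finite-valued side information such that, given $(X,M)$, the data have density
$$\mathcal L(X,Y)=\prod_{e\in\mathcal E}(1+Y_ex_e)$$
with respect to $Q$.

Given $(M,Y)$, draw *replicas* $X^1,X^2,\dots$ from the posterior of $X$, independently of each other and of $X$. Write
$$\mathbf X_k=(X^1,\dots,X^k),\qquad J_k=I(X;\mathbf X_k\mid M),\qquad \bar J_r=\frac1r\sum_{k=0}^{r-1}J_k .$$
Note that $(X^{k+1},\mathbf X_k,M,Y)$ has the same law as $(X,\mathbf X_k,M,Y)$.

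### A.2 Replacing the State by Replicas

**Lemma 1.** *If $U$ is a function of $(M,Y)$ with at most $2^S$ values, then $I(X;U\mid M)\le\bar J_r+S/r$ for every $r\ge1$.*

*Proof.* For each $k$,
$$I(X;U\mid M)\le J_k+I(X;U\mid M,\mathbf X_k)=J_k+I(X^{k+1};U\mid M,\mathbf X_k).$$
Sum over $0\le k<r$. By the chain rule, the last terms add up to $I(\mathbf X_r;U\mid M)\le S$. ∎

### A.3 Bounding the Information in the Replicas

**Lemma 2.** *Suppose $\theta\le1/2$ and $1\le r\le\theta^{-2}$. Let $\Pi_t$ be the orthogonal projection onto the span of $x_t^1,\dots,x_t^r$. Then*
$$\bar J_r\le\frac s2\sum_{t=1}^m\mathbb E\|\Pi_tx_t\|^2+C\,msn\,\theta\sqrt r .$$
*Also, $J_k\le msn/2$ for every $k$.*

*Proof.* Both bounds are preserved by averaging over $M$. We therefore condition on its value, drop it from the notation, and let $\mu$ be the resulting law of $X$.

**Step 1: Reduction to divergences.** Put $D_k=\mathbb E\,D(P_{Y\mid\mathbf X_k}\|Q)$. Since $X$ and $\mathbf X_k$ are independent given $Y$,
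$$D_{k+1}-D_k=I(X;Y\mid\mathbf X_k)=I(X;Y)-J_k=D_1-D_0-J_k .$$
This gives $J_k\le D_1$. Summing over $k<r$ and using $D_0\ge0$ gives
$$\bar J_r\le D_1-D_r/r. \tag{5}$$
For $|z|<1$ we have $(1+z)\log(1+z)\le z+z^2/2+|z|^3/2$. Hence, by (1),
$$D_1\le\tfrac12|\mathcal E|v(1+\theta)\le msn/2. \tag{6}$$
It remains to bound $D_r$ from below.

**Step 2: Changing one edge.** Fix $e\in\mathcal E$. The variable $Y_e$ takes two values. Let $Y_e'$ be the value it does not take, and put $\delta=Y_e'-Y_e$, so that $|\delta|\le2\theta$. Every function $F$ on two points is affine, so (1) gives
$$\mathbb E_Q[Y_eF(Y_e)]=v\,\mathbb E_Q\Big[\frac{F(Y_e')-F(Y_e)}{\delta}\Big]. \tag{7}$$

With respect to $\mu^{\otimes r}\otimes Q$, the pair $(\mathbf X_r,Y)$ has the positive density
$$f=\bar{\mathcal L}(Y)^{1-r}\prod_{a=1}^r\mathcal L(X^a,Y),\qquad \bar{\mathcal L}(Y)=\mathbb E_{X\sim\mu}\mathcal L(X,Y).$$
Put $u^a=x_e^a/(1+Y_ex_e^a)$ and $\bar u=\mathbb E[u^a\mid Y]$. Replacing $Y_e$ by $Y_e'$ multiplies $\mathcal L(X^a,Y)$ by $1+\delta u^a$ and multiplies $\bar{\mathcal L}(Y)$ by $1+\delta\bar u$. These factors lie in $[1/3,3]$. Thus $f$ is multiplied by
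$$\rho=(1+\delta\bar u)\prod_{a=1}^r(1+\xi^a),\qquad \xi^a=\frac{\delta(u^a-\bar u)}{1+\delta\bar u}.$$
For any function $g$ of $\mathbf X_r$, apply (7) to $gf$ with all other variables held fixed. This yields
$$\mathbb E[gY_e]=v\,\mathbb E\big[g\,(\rho-1)/\delta\big],$$
where both expectations are under the true joint law.

Given $Y$, the $\xi^a$ are independent, centered and bounded by $C|\delta|$. Their distinct square-free monomials are therefore orthogonal. Since $r\delta^2\le4$,
$$\mathbb E\Big[\Big(\prod_a(1+\xi^a)-1-\sum_a\xi^a\Big)^2\,\Big|\,Y\Big]\le\sum_{j\ge2}\binom rj(C\delta^2)^j\le Cr^2\delta^4 .$$
So $(\rho-1)/\delta$ is within $Cr\theta$ of $\bar u+\sum_a(u^a-\bar u)$ in $L^2$. Also $|u^a-x_e^a|\le2\theta$. Define
$$\bar x_e=\mathbb E[x_e\mid Y],\qquad Z_e=\bar x_e+\sum_{a=1}^r(x_e^a-\bar x_e).$$
We have shown that
$$\big|\mathbb E[gY_e]-v\,\mathbb E[gZ_e]\big|\le Cv\theta r\,\|g\|_{L^2}. \tag{8}$$
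Given $Y$, the terms $x_e^a-\bar x_e$ are independent, centered and bounded. Hence $\|Z_e\|_{L^4}\le C\sqrt r$.

**Step 3: A test function.** Let $z_e=\mathbb E[Z_e\mid\mathbf X_r]$, so that $\|z_e\|_{L^4}\le C\sqrt r$. Let $g_e$ be $z_e$ clipped to $[-1/\theta,1/\theta]$. Since $|g_eY_e|\le1$, (1) gives, for fixed replicas,
$$\log\mathbb E_Qe^{g_eY_e}\le v\big(g_e^2/2+\theta|g_e|^3\big).$$
Moreover,
$$g_ez_e-g_e^2/2=z_e^2/2-(z_e-g_e)^2/2\ge z_e^2/2-\theta|z_e|^3 .$$
Apply the variational inequality conditionally on $\mathbf X_r$, with test function $\sum_eg_eY_e$. Since $Q$ is a product measure, (8) and the last two displays give
$$D_r\ge\frac v2\sum_e\mathbb Ez_e^2-C|\mathcal E|v\theta r^{3/2}. \tag{9}$$

**Step 4: Projecting onto the replicas.** Conditional independence gives $\mathbb E[\bar x_e\mid\mathbf X_r]=\mathbb E[x_e\mid\mathbf X_r]$. So the $z_e$ at time $t$ are the off-diagonal entries of
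$$H_t=\sum_{a=1}^rx_t^a(x_t^a)^\top-(r-1)\,\mathbb E[x_tx_t^\top\mid\mathbf X_r],$$
whose diagonal entries equal $1$. Put $q_t=\mathbb E\|\Pi_tx_t\|^2\le n$. The projection $\Pi_t$ is a function of $\mathbf X_r$ and fixes every $x_t^a$, so
$$\mathbb E\operatorname{tr}(\Pi_tH_t)=rn-(r-1)q_t\ge r(n-q_t).$$
Since $\|\Pi_t\|_F^2\le r$, Cauchy–Schwarz gives $\mathbb E\|H_t\|_F^2\ge r(n-q_t)^2\ge r(n^2-2nq_t)$. Therefore
$$\sum_e\mathbb Ez_e^2=\frac12\sum_t\big(\mathbb E\|H_t\|_F^2-n\big)\ge r\Big(|\mathcal E|-n\sum_tq_t\Big).$$
Insert this into (9) and combine with (5) and (6). The terms $|\mathcal E|v/2$ cancel, and the lemma follows from $vn=s$. ∎

**Lemma 3.** *Let $x$ be uniform on $\{\pm1\}^n$, and let $\Pi$ be a finite-valued random orthogonal projection of rank at most $r$. For $0<\zeta<1$,*
$$\frac{1-\zeta}2\,\mathbb E\|\Pi x\|^2\le I(x;\Pi)+\frac r2\log\frac1\zeta .$$

*Proof.* For fixed $\Pi$ and a standard Gaussian vector $g$,
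$$\mathbb E_xe^{(1-\zeta)\|\Pi x\|^2/2}=\mathbb E_g\mathbb E_xe^{\sqrt{1-\zeta}\,\langle\Pi g,x\rangle}\le\mathbb E_ge^{(1-\zeta)\|\Pi g\|^2/2}\le\zeta^{-r/2}.$$
Apply the variational inequality to the joint law of $(x,\Pi)$ and the product of its marginals. ∎

### A.4 The Gain from One Block

**Lemma 4.** *Suppose that each $x_t$ is uniform, that $\theta\le1/2$, and that $ms\le(1-\zeta)\sigma$ with $\sigma,\zeta\in(0,1)$. Let $U$ be as in Lemma 1. For all integers $1\le r\le R\le\theta^{-2}$,*
$$I(X;U\mid M)\le\frac{\sigma}{1-\sigma}\Big(I(X;M)+R\log\frac1\zeta+Cn\theta\sqrt R\Big)+n\Big(\frac rR\Big)^{1-\sigma}+\frac Sr .$$

*Proof.* Let $B$ be the expression in the first parentheses. If $\Pi_t$ is built from $k$ replicas, then $I(x_t;\Pi_t)\le I(X;M)+J_k$. Lemmas 2 and 3 therefore give
$$\bar J_k\le\sigma(B+J_k)\qquad(1\le k\le R).$$
Put $J_*=\sigma B/(1-\sigma)$ and $d_k=\bar J_k-J_*$. The inequality becomes $d_k\le\sigma(J_k-J_*)$. Consequently
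$$(k+1)d_{k+1}=kd_k+J_k-J_*\ge(k+1/\sigma)\,d_k .$$
If $d_k>0$, then $1/\sigma-1\ge1-\sigma$ and Bernoulli's inequality give
$$d_{k+1}\ge\Big(1+\frac{1-\sigma}{k+1}\Big)d_k\ge\Big(\frac{k+2}{k+1}\Big)^{1-\sigma}d_k .$$
But $d_R\le n/2$ by the second claim of Lemma 2. Hence, whatever the sign of $d_r$,
$$d_r\le\frac n2\Big(\frac{r+1}{R+1}\Big)^{1-\sigma}\le n\Big(\frac rR\Big)^{1-\sigma}.$$
Lemma 1 completes the proof. ∎

### A.5 Iterating over Time

Condition on the random seed, so that the algorithm is deterministic. Append $\hat x_t$ to $M_t$, which then has $S+n$ bits. Put $I_t=I(x_t;M_t)$, so that $I_0=0$.

**Choice of the block.** Let $\gamma=1-\eta^2$ and set
$$\kappa_1=\frac{1+\kappa_0}2,\quad \zeta=1-\frac{\kappa_0}{\kappa_1},\quad c_0=\frac{1-\kappa_1}4,\quad m=\max\{1,\lfloor c_0/\gamma\rfloor\},\quad \sigma=\kappa_1m\gamma .$$
Then $c_0/2\le m\gamma\le1$, $\sigma\le\kappa_1$ and $ms\le(1-\zeta)\sigma$.

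**Choice of the number of replicas.** Let $D=\min\{n,\theta^{-2}\}$ and $\beta=(S+n)/(nD)$. We may assume $\beta\le1/8$, since otherwise the proposition is trivial. As $\beta D\ge1$, this forces $\theta\le1/2$. Take
$$r=\lceil\beta^{2/3}D\rceil,\qquad R=\lceil\beta^{1/3}D\rceil\le D .$$
Each of $R/n$, $\theta^2R$, $r/R$ and $(S+n)/(nr)$ is at most $2\beta^{1/3}$.

Apply Lemma 4 with $M=M_t$, $X=(x_{t+1},\dots,x_{t+j})$ and $U=M_{t+j}$, for any $1\le j\le m$. With constants depending only on $\kappa_0$, and $c\le1$, we obtain
$$I(X;M_{t+j}\mid M_t)\le\frac\sigma{1-\sigma}I(X;M_t)+Cn\beta^c. \tag{10}$$
Taking $t=0$ shows that $I_j\le Cn\beta^c$ for $j\le m$.

**Contraction.** The Markov property and strong data processing give
$$I(X;M_t)=I(x_{t+1};M_t)\le\eta^2I_t,\qquad I(x_{t+m};M_t)\le\eta^{2m}I_t .$$
By the chain rule and (10) with $j=m$,
$$I_{t+m}\le\Big(\eta^{2m}+\frac{\eta^2\sigma}{1-\sigma}\Big)I_t+Cn\beta^c .$$
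If $m=1$, the factor in parentheses is $(1-\gamma)/(1-\kappa_1\gamma)\le1-4c_0\gamma$. If $m>1$, then $y=m\gamma\le c_0\le1/4$, and the factor is at most
$$1-y+\tfrac12y^2+\kappa_1y+\tfrac43y^2\le1-2c_0y .$$
In both cases it is at most $1-c_0^2$. It follows that $\sup_tI_t\le Cn\beta^c$.

Finally, apply Lemma 3 with $\zeta=1/2$ to the projection onto $\hat x_T$. This gives $\frac n4\mathbb E\,\mathrm{ov}_T^2\le I_T+1$. Since $\beta\ge1/n$, the first claim follows. The second follows from (3). ∎

**Remark (Training Labels).** Suppose the time-$T$ labels of $k$ fixed nodes are supplied together with $A_T$. Including them in $M$ raises $I(x_T;M)$ by at most $k$. One more application of Lemma 4, with $m=1$ and $U=\hat x_T$, shows that the bound of Proposition 1 increases by at most $Ck/n$. So $o(n)$ labels at the final time do not remove the barrier.

## Appendix B: Proof of Proposition 2

Throughout, $L$ is fixed and $\omega=m\varepsilon$ is bounded. Constants may depend on $L$, on this bound and on the regime, but not on $\zeta\le1/2$ until $\zeta$ is chosen. Since $ms\le4\kappa\omega$, the terms with $k\ge1$ in $\Gamma$ sum to $O(\omega)$. In particular $\Gamma\le1+C\omega$. By (3), $1/n=O(\theta)$.

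### B.1 Moments of One Round

**Lemma 5.** *Condition on $x_0$, fix $h\in\mathbb R^n$, and put $a=\langle h,x_0\rangle$. There is a deterministic $\Gamma'=\Gamma+O(\omega/n)$ such that*
$$\mathbb E\langle Wh,x_m\rangle=\Gamma'a,\qquad \operatorname{Var}\langle Wh,x_m\rangle\le C\omega\|h\|^2,$$
$$\mathbb E\|Wh\|^2\le(\Gamma+C\omega\theta)\|h\|^2+C\omega a^2/n .$$

*Proof.* **The mean.** For a timed path $\pi$ from $j$ to $i$ of length $k$, (2) gives
$$\mathbb E[x_{m,i}Y_\pi]=v^kx_{0,j}\prod_{l=0}^k\mathbb E[x_{t_l,i_l}x_{t_{l+1},i_l}]=v^kx_{0,j}\,c(\mathbf t).$$
There are $(n-1)\cdots(n-k)$ node sequences of length $k$ starting at $j$. This proves the first claim.

**Counting pairs.** Let $\chi_\pi=\prod_{e\in\pi}x_e$. If two timed paths together use $d$ distinct timed edges, then (2) gives
$$\mathbb E[Y_\pi Y_{\pi'}\mid\text{labels}]=(1+O(\theta))\,v^d\chi_\pi\chi_{\pi'}. \tag{11}$$
Call $v^d$ the *weight* of the pair.

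Fix the two node sequences and suppose their union has $b$ edges. Summing the weight over all times gives a factor $mv$ for each unshared edge and $mv+m(m-1)v^2$ for each shared edge. The sum is therefore at most $(C\omega/n)^b$.

If the paths share a node, their union has at most $b+1$ nodes, and at most $b$ if it contains a cycle. The number of possible shapes is bounded. Now fix the starting nodes $j,j'$. The intersecting pairs with $b\ge1$ have total weight:

- $O(\omega)$ if $j=j'$, of which the pairs containing a cycle contribute $O(\omega/n)$;
- $O(\omega/n)$ if $j\ne j'$.

**The variance.** Write $\langle Wh,x_m\rangle=\sum_jh_jF_j$, where $F_j$ collects the paths starting at $j$. Node-disjoint paths give independent terms. For any other pair, the covariance is at most a constant times the weight. Indeed, the joint moment is controlled by (11), and the product of the means is at most $v^d$ in absolute value. The pair of length-zero paths at $j$ contributes at most $1-\eta^{2m}\le4\omega$. So the covariance matrix of $(F_j)$ has absolute row sums $O(\omega)$, which proves the second claim.

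**The norm.** The entry $\mathbb E(W^\top W)_{jj'}$ is a sum over pairs of paths from $j$ and $j'$ with a common endpoint.

If $j=j'$, the union contains a cycle unless the node sequences agree. Identical timed paths contribute at most $\Gamma+C\omega\theta$. Pairs with the same nodes but different times have at least one factor $m(m-1)v^2$, and contribute $O(\omega/n)$. So each diagonal entry is at most $\Gamma+C\omega\theta$.

If $j\ne j'$, then $\chi_\pi\chi_{\pi'}$ equals $x_{0,j}x_{0,j'}$ times a product of the variables $x_{t,i}x_{0,i}$. The joint law of these variables does not depend on $x_0$ and is invariant under permutations of the nodes. By (11),
$$\mathbb E(W^\top W)_{jj'}=w\,x_{0,j}x_{0,j'}+O(\omega\theta/n),$$
where $w=O(\omega/n)$ does not depend on $j,j'$. Summing against $h_jh_{j'}$ proves the last claim. ∎

### B.2 Converting a Vector into Labels

**Lemma 6.** *Let $h$ be a unit vector and let $x\in\{\pm1\}^n$ satisfy $|\langle h,x\rangle|\ge c\sqrt n$. Draw independent signs $\hat x_i$ whose means are $c\sqrt n\,h_i/2$ clipped to $[-1,1]$. Then $|\mathbb E\langle\hat x,x\rangle|\ge c^2n/4$.*

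*Proof.* Before clipping, the inner product of the means with $x$ is at least $c^2n/2$ in absolute value. Clipping changes a number $z$ by at most $z^2$, so it changes this inner product by at most $c^2n/4$. ∎

### B.3 A Sufficient Condition for Recovery

**Lemma 7.** *If $\Gamma\ge1+c_1\omega$ for a constant $c_1>0$, then Algorithm 1 achieves weak recovery when $\zeta$ is a small enough constant.*

*Proof.* **Moments of an epoch.** Condition on everything up to the start of an epoch, and scale $h$ to unit length. After $k$ rounds, let $a_k$ be the inner product of $h$ with the current labels and let $b_k=\|h\|^2$. Put $\varrho=|a_0|$ and $\ell=\lceil1/\omega\rceil$.

At first, omit step 2 of the algorithm. Rounding adds independent centered errors of total variance at most $\zeta\omega\|u\|^2$. By Lemma 5, conditionally on the past,
$$\mathbb Ea_{k+1}=\Gamma'a_k,\qquad \operatorname{Var}a_{k+1}\le C\omega b_k,$$
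$$\mathbb Eb_{k+1}\le(1+\zeta\omega)(\Gamma+C\omega\theta)\,b_k+C\omega a_k^2/n .$$
Since $a_k^2\le nb_k$ and $\ell\omega=O(1)$, we get $\mathbb Eb_k\le C$ for $k\le\ell$. This gives $\operatorname{Var}a_k\le C$ and $\mathbb Ea_k^2\le C(\varrho^2+1)$. We substitute the latter bound back into the recursion for $b_k$.

The Gaussian perturbation in step 2 preserves the mean of the inner product and adds $O(1)$ to its variance. It multiplies the expected squared norm by $1+\zeta$. Put $G=\Gamma^\ell\in[1+c_1,C]$. With this perturbation included, but without the replacement of a zero vector, the final values $a,b$ satisfy
$$|\mathbb Ea|=(1+o(1))G\varrho,\qquad \operatorname{Var}a\le C,\qquad \mathbb Eb\le(1+C\zeta+o(1))G+C\varrho^2/n. \tag{12}$$

**A drift inequality.** Let $\varrho'$ be the value of $|\langle h,x\rangle|/\|h\|$ at the end of the epoch, where $x$ denotes the labels at that time. Set it to zero if $h=0$. For a large constant $\varrho_0$, define $\Phi(\varrho)=1/\max\{\varrho,\varrho_0\}$. We claim that
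$$\mathbb E\Phi(\varrho')\le(1-c)\Phi(\varrho)+C/\sqrt n. \tag{13}$$

Suppose $\varrho\ge\varrho_0$. By Chebyshev's inequality, $|a|\ge(1-\zeta)G\varrho$ except with probability $C/(\zeta\varrho)^2$. On this event no zero vector has occurred, and $\Phi(\varrho')\le\sqrt b/|a|$. Thus (12) and Jensen's inequality give
$$\mathbb E\Phi(\varrho')\le\frac1\varrho\left[\frac{\sqrt{1+C\zeta+o(1)}}{(1-\zeta)\sqrt G}+\frac C{\zeta^2\varrho_0^2}\right]+\frac C{\sqrt n}.$$
Choose $\zeta$ small and then $\varrho_0$ large, so that the bracket is at most $1-c$.

Suppose instead that $\varrho<\varrho_0$. Condition on the nonzero vector just before the Gaussian perturbation, scaled to unit length, and on $x$. After the perturbation, $\langle u,x\rangle$ is Gaussian with variance $\zeta$. Hence $|\langle u,x\rangle|\ge12\varrho_0+6$ with probability at least a positive constant, while $\|u\|\le3$ with probability $1-o(1)$.

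When both events hold, rounding leaves the norm at most $6$. With probability at least $3/4$ it changes the inner product by at most $6$. So $\varrho'\ge2\varrho_0$ with probability bounded below. In that case $\Phi$ drops to at most half its value, and otherwise it does not increase. This proves (13).

**Conclusion.** By (13), $\mathbb E\Phi\le C/\sqrt n$ at the end of every epoch after the first $C\log n$. By Markov's inequality, $\varrho\ge c\sqrt n$ with probability at least $1/2$ at each such time. Apply Lemma 6 with this $c$.

An epoch lasts $O(1/\varepsilon)$ steps. During that time, the conditional mean of the inner product between the output and the labels is multiplied by at least $\eta^{O(1/\varepsilon)}$. This is bounded below because $\eta_\infty>0$. Hence $\mathbb E\,\mathrm{ov}_T\ge c$ for all $T\ge C\varepsilon^{-1}\log n$. ∎

### B.4 Choosing the Parameters

After rounding, $h$ is a multiple of an integer vector of norm at most $(1+1/\Delta)\sqrt n$. There are at most $(C/\Delta)^n$ such vectors, and $\Delta^2\ge\zeta\varepsilon$. So $h$ and the current output take $O(n\log(1/\varepsilon))$ bits. Since $L$ is constant and $m=O(n)$, the matrix $W$ can be computed in polynomial time.

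**Part (a).** For $m=1$ no snapshot has to be stored, and $\Gamma=\eta^2\sum_{k=0}^Ls^k$. Write $\gamma=1-\eta^2$, so that $s=\kappa\gamma$.

If $\varepsilon\to0$, take $L=1$. Then $\Gamma=(1-\gamma)(1+\kappa\gamma)\ge1+c\varepsilon$. Otherwise $s$ converges to some $s_\infty>1-\eta_\infty^2$, so $\eta_\infty^2\sum_{k\ge0}s_\infty^k>1$. A large constant $L$ then gives $\Gamma\ge1+c$. In both cases Lemma 7 applies.

**Part (b).** Take $m=\lceil K/\varepsilon\rceil$ for a constant $K\ge1$, and let $V=(\eta^{2|t-t'|})_{t,t'\le m}$. Summing geometric series gives
$$\frac sm\mathbf 1^\top V\mathbf 1\ge\kappa\Big(1+\eta^2-\frac2{m\gamma}\Big)\ge1+c$$
for large $K$ and $n$. The matrix $V$ is positive semidefinite, so Jensen's inequality gives $\mathbf 1^\top V^{L-1}\mathbf 1\ge m(\mathbf 1^\top V\mathbf 1/m)^{L-1}$. Keeping only the term $k=L$ in (4),
$$\Gamma\ge\eta^{4m}s^L\,\mathbf 1^\top V^{L-1}\mathbf 1\ge\eta^{4m}\,ms\,(1+c)^{L-1}.$$
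The factor $\eta^{4m}ms$ is bounded below. So $\Gamma\ge2$ for a large constant $L$, and Lemma 7 applies.

Store the snapshots of a round as a list of timed edges, using $O(\log n)$ bits each. Skip the round if the list exceeds $2mn^2p=O(N)$ entries. By a Chernoff bound, this has probability at most $e^{-cN}$ for any labels. Each epoch is a single round here, so the extra term is absorbed in (13). ∎

## Appendix C: Proof of Proposition 3

All estimates are uniform over $T\ge C\varepsilon^{-1}\log n$. By (3), $\theta=O(\log^{-2}n)$.

### C.1 Signal and Noise

Up to a positive factor and a multiple of the identity, $\hat A_T-p\mathbf 1\mathbf 1^\top$ equals $\sum_{k=0}^{T-1}w_kY_{T-k}$, where
$$w_k=\sqrt{2\lambda/s}\,(1-\lambda)^k\qquad(k<T-1).$$
The last weight $w_{T-1}$ has an extra factor $1/\lambda$. It is $o(1)$ for our range of $T$ and affects none of the limits below. The weights are bounded, and $s\sum_kw_k^2\to1$.

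Put $y_k=x_{T-k}/\sqrt n$ and $\nu_k=sw_k$, so that $\sum_k\nu_k=O(1)$. By (2), $\phi$ is a leading eigenvector of $\Sigma+\Xi$, where
$$\Sigma=\sum_k\nu_ky_ky_k^\top,\qquad \Xi=\sum_kw_k\big(Y_{T-k}-\mathbb E[Y_{T-k}\mid\text{labels}]\big).$$
Given the labels, the entries of $\Xi$ above the diagonal are independent and centered, with variance $(1+o(1))/n$ uniformly.

### C.2 Bounding the Noise

Let $g(z)=(z-\sqrt{z^2-4})/2$ for $z\ge2$. This function is decreasing, and $g(2)=1$.

**Lemma 8.** *Fix $z_0>2$. The event $\Omega_0=\{\|\Xi\|\le(2+z_0)/2\}$ has probability tending to one. Moreover, $\max_{k,l}\mathbb E\Delta_{kl}\to0$, where*
$$\Delta_{kl}=\mathbf 1_{\Omega_0}\sup_{z\ge z_0}\Big|y_k^\top(zI-\Xi)^{-1}y_l-g(z)\eta^{|k-l|}\Big| .$$
*Both claims remain true if $\Xi$ is perturbed by a symmetric matrix whose norm tends to zero in probability.*

*Proof.* Condition on the labels. Each entry of $\Xi$ is a sum of independent centered terms bounded by $C\theta$, with total variance $O(1/n)=O(\theta^2)$. By Bernstein's inequality, it is at most $C\theta\log n$ in absolute value, except with probability $n^{-10}$.

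Truncating at this level and recentering changes the variances by $o(1/n)$, and changes the matrix by $o(1)$ in norm with high probability. So we first treat entries bounded by $\sigma_*=O(1/\log n)$.

We use the following bound of Latała, van Handel and Youssef (2018, Section 4). Suppose a symmetric $n\times n$ matrix has independent centered entries bounded by $\sigma_*$, and the variances in each row sum to at most $\sigma^2$. Then for $0<\delta\le1$ and $t\geq 0$, its norm exceeds $2(1+\delta)\sigma+t$ with probability at most $n\exp(-c_\delta t^2/\sigma_*^2)$. This gives $\|\Xi\|\le2+o_{\mathbb P}(1)$.

Next, fix $q$ and expand $y_k^\top\Xi^qy_l$ as a sum over walks. A walk with nonzero mean uses every edge at least twice. The walks of a given shape, with $b$ distinct edges and $b'\le b+1$ nodes, contribute $O(n^{b'-1-b}\sigma_*^{q-2b})$ to the mean.

So only walks that traverse each edge of a tree exactly twice survive. These walks are closed, and they contribute $m_q\langle y_k,y_l\rangle+o(1)$. Here $m_q$ is the Catalan number of order $q/2$ for even $q$, and zero for odd $q$.

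The variance involves only pairs of walks that share an edge. Their union is connected, so a shape with $b$ edges contributes $O(n^{-2}n^{b+1}n^{-b})=O(1/n)$. Over the randomness of the labels, $\langle y_k,y_l\rangle$ has mean $\eta^{|k-l|}$ and variance at most $1/n$. Hence
$$y_k^\top\Xi^qy_l-m_q\eta^{|k-l|}\to0$$
in probability, uniformly in $k,l$.

This limit and the norm bound survive perturbations of norm $o_{\mathbb P}(1)$, including the removal of the truncation. On $\Omega_0$, the series $(zI-\Xi)^{-1}=\sum_qz^{-q-1}\Xi^q$ converges uniformly for $z\ge z_0$, and $\Delta_{kl}$ is bounded. Since $\sum_qm_qz^{-q-1}=g(z)$, the lemma follows. ∎

### C.3 Existence of an Outlier

Put $f_k=(1-\lambda)^{k/2}$ and
$$y=\frac{\sum_k\nu_kf_ky_k}{(\sum_k\nu_kf_k^2)^{1/2}} .$$
By Cauchy–Schwarz, $\Sigma\succeq yy^\top$. Since $\lambda=4\varepsilon/3$ and $\varepsilon\to0$, summing geometric series gives
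$$\sum_{k,l}\nu_k\nu_lf_kf_l\,\eta^{|k-l|}\sim\frac{\nu_0^2}{8\varepsilon^2},\qquad \sum_k\nu_kf_k^2\sim\frac{3\nu_0}{8\varepsilon},\qquad \nu_0^2=2\lambda s\sim\frac{32}3\kappa\varepsilon^2 .$$
The ratio of the two sums tends to $\sqrt{32\kappa/27}>1$. Choose $z_0>2$ with $g(z_0)\sqrt{32\kappa/27}>1$.

By Lemma 8, with high probability $\Omega_0$ holds and $y^\top(z_0I-\Xi)^{-1}y>1$. Then $\Xi+yy^\top$ has an eigenvalue above $z_0$, so the largest eigenvalue $z$ of $\Sigma+\Xi$ exceeds $z_0$. We work on this event. Writing $a_k=\langle\phi,y_k\rangle\in[-1,1]$, we have
$$\sum_k\nu_ka_k^2=z-\phi^\top\Xi\phi\ge(z_0-2)/2 .$$
Choose a constant $K$ with $\sum_{k>K/\varepsilon}\nu_k\le(z_0-2)/4$. Then
$$\sum_{k\le K/\varepsilon}\nu_k|a_k|\ge(z_0-2)/4. \tag{14}$$

### C.4 Correlation with the Current Labels

Inequality (14) shows that $\phi$ is correlated with recent labels. We need correlation at time $T$ itself. Define
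$$b_k=g(z)\sum_l\nu_l\eta^{|k-l|}a_l,\qquad e_k=\sum_l\nu_l\Delta_{kl}.$$
The equation $\phi=(zI-\Xi)^{-1}\Sigma\phi$ gives $|a_k-b_k|\le e_k$. By Lemma 8, both $e_0$ and $\bar e=\sum_k\nu_ke_k$ tend to zero in probability.

In $b_k-\eta^{-k}b_0$ the terms with $l\ge k$ cancel, so
$$b_k=\eta^{-k}b_0+g(z)\sum_{l<k}\nu_l\big(\eta^{k-l}-\eta^{l-k}\big)a_l .$$
For $k\le K/\varepsilon$ the factor $\eta^{-k}$ is bounded, and therefore
$$|b_k|\le C\Big(|b_0|+\bar e+\sum_{l<k}\nu_l|b_l|\Big).$$
Since $\sum_l\nu_l=O(1)$, the discrete Gronwall inequality gives $|b_k|\le C(|b_0|+\bar e)$ in this range. The left side of (14) is thus at most $C|a_0|+o_{\mathbb P}(1)$. So $|a_0|\ge c$ with high probability, which is the first claim. Lemma 6 then gives weak recovery.

### C.5 Size of the State

After each update, round the entries down to multiples of $n^{-10}$ and store only the nonzero ones. A stored entry requires an edge in the last $\lceil11\lambda^{-1}\log n\rceil$ steps. Clear the table whenever it exceeds $CN\log n$ entries. The state then has $O(N\log^2n)$ bits.

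By a Chernoff bound, with high probability no clearing occurs in the last $\lceil11\lambda^{-1}\log n\rceil$ steps up to time $T$. On this event every entry differs from that of $\hat A_T$ by $O(n^{-10}/\lambda)$. The rescaling in Section C.1 is by a factor $O(1/\lambda)$, and $1/\lambda=O(n)$. So the resulting perturbation of $\Xi$ has norm $O(n^{-7})$. Lemma 8 covers this perturbation, and the rest of the proof is unchanged. ∎
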